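# Distributed Multi-Task Learning with Shared and Task-Specific Parameters: A Speedup Law for All Architectures

Claude

*Autonomous unpublished manuscript*

***Abstract*—For networks of $N$ agents attached to different finite Markov Decision Processes, the best achievable speedup in learning a shared policy parameter is determined. The result covers every policy architecture definable in an o-minimal structure, including tabular, Gibbs and neural policies. Suppose that the best shared parameter depends on the tasks and that each agent observes $T$ off-policy transitions. Without task-specific parameters, the speedup is $N$ once $T\ge N$. If the policy depends on task-specific parameters in any way, the minimax speedup is exactly of order $\min\{T,\log N\}$. No architecture lies between these cases. The proof rests on a rigidity property of occupancy measures: when actions can influence transitions, shared and task-specific parameters cannot be decoupled. It is then shown that the loss is caused by giving all agents the same amount of data. An unequal division of the same $NT$ transitions achieves the speedup $N/(\log N)^{1+o(1)}$ for every architecture. For a shared road intersection, no adaptive division can exceed the order $N/\log N$.**

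## I. Introduction

In multi-task reinforcement learning (MTRL), several agents act in different Markov Decision Processes (MDPs) and cooperate in learning their policies [1]–[3]. Under *hard parameter sharing*, one part of the policy parameter is common to all agents and the other is tuned locally. Two benefits are expected. The task-specific part should adapt each policy to its environment, and the shared part should be learned $N$ times faster because $N$ agents supply data for it.

Stanković, Beko, Stanković and Johansson [1] construct a consensus-based off-policy Actor-Critic algorithm for this setting and derive a covariance reduction by the factor $1/N$. That calculation assumes identical MDPs and removes the task-specific parameters. It leaves open whether the two benefits can be obtained together, by that algorithm or any other, under some choice of what to share.

### A. Main Contributions

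We answer this question in the minimax sense for all architectures at once (Theorem 6). We exclude only the trivial architectures, in which one shared parameter is optimal for every task. The loss is the suboptimality of the learned shared parameter in the global criterion of [1]. A loss of order $(sT)^{-1/2}$ is called a speedup of $s$.

1) *Equal horizons.* If the policy depends on its task-specific parameter, even for a single value of the shared one, the minimax loss is of order
$$\frac{1}{\sqrt{T\min\{T,\log N\}}}.$$
Otherwise it is of order $(NT)^{-1/2}$ for $T\ge N$. Linear speedup is therefore possible *if and only if the architecture has no personalization*. The lower bound allows central processing, known dynamics and adaptive exploration.

2) *The cause.* We prove that the two groups of parameters cannot be decoupled (Lemma 4). Consequently, every nontrivial personalized architecture admits two populations of tasks with the same average rewards and no common optimal shared parameter (Theorem 3). This statement is false for contextual bandits. It becomes true as soon as actions may affect transitions, however weakly.

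3) *The remedy.* If the same $NT$ transitions may be divided unequally, every architecture admits the loss
$$O\left(\sqrt{\frac{\log N\,(\log\log N)^3}{NT}}\right),$$
provided $T\ge C\log^2N$ (Theorem 2). For the shared intersection that motivates [1], the factor $\log N$ is unavoidable (Theorem 5).

### B. Related Work

Policy gradient methods for a fully shared policy are studied in [2], [3]. Linear speedups with personalization are proved in [4]–[6]. Those results exploit a value representation or a transition kernel common to the tasks. They do not concern the hard-sharing optimum for unrelated tasks. General bounds for learning shared representations [7], and the agnostic bounds of [8], contain a per-task term that does not decrease with the number of tasks. The underlying difficulty is the incidental parameter problem of Neyman and Scott [9].

The closest statistical results are [10], [11], where the rates $1/T$ and $(T\log N)^{-1/2}$ appear in the Wasserstein estimation of a population of coin biases. We use the method of polynomial approximation and moment matching developed in [12]–[14], and our priors resemble those of tolerant testing [15]. These works treat particular estimation and testing problems. The new issue here is to show that every architecture contains a hard decision problem.

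The unequal allocation is a multilevel Monte Carlo scheme [16]. Its standard analysis would give the speedup $N/\log^2N$, and the sharper analysis of [17] assumes that near-ties are rare. We need no such assumption. We remove nearly one logarithm by stabilizing subgradients with a step borrowed from the Brøndsted–Rockafellar argument [18]. The agent-by-agent treatment of adaptive sampling in our lower bound is in the spirit of [19].

### C. Illustrative Example

Consider a simplified form of the routing problem in [1]. At a shared intersection, all vehicles must follow one rule. One exit leads to a road with known reward $b$. The other leads to a private district, where vehicle $i$ chooses between two streets with mean rewards $\vartheta_i$ and $-\vartheta_i$. The correct rule depends on the sign of $N^{-1}\sum_i|\vartheta_i|-b$.

When $\vartheta_i$ is near zero, the natural estimate of $|\vartheta_i|$ has a bias of order $T^{-1/2}$. The bias is positive for every vehicle, so averaging does not remove it. One might try to redesign the architecture so that the gain from the private choice does not depend on the shared rule. Section V shows that no such design exists.

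### D. Paper Organization

Section II formulates the problem. Section III describes the algorithms, which are analyzed in Section IV. Section V studies the coupling between the two groups of parameters. Section VI proves the lower bounds, and Section VII states the resulting speedup law. Section VIII concludes.

## II. Problem Formulation

### A. General Setting

The state and action sets have $S\ge2$ and $A\ge2$ elements, and the discount factor is $\gamma\in(0,1)$. An *environment* $\eta=(\pi_b,P)$ consists of a behavior policy and a transition kernel. A *task* is an environment together with reward distributions on $[-1,1]$, whose means are denoted by $r(s,a)$.

Agent $i$ observes one trajectory of its own unknown task, generated by its behavior policy from an arbitrary initial state. The trajectories are independent. The environments belong to a known set $\mathcal E$ satisfying the following assumptions.

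(A1) $\mathcal E$ is compact. For each $\eta\in\mathcal E$, the policy $\pi_b$ is positive and induces an irreducible chain, with stationary distribution $p_b$.

(A2) For some $\pi_b^\circ$, the set $\mathcal E$ contains $(\pi_b^\circ,P)$ for all kernels $P$ in a neighborhood of the uniform kernel $P_0(s'|s,a)=1/S$.

We write $\eta_0=(\pi_b^\circ,P_0)$. The Euclidean norm is $|\cdot|$, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. Positive constants $c,C,N_0$ may depend on $S,A,\gamma,\mathcal E$ and the architecture, but never on $N$ or $T$.

### B. Multi-Task Learning: Performance Criteria

The local criterion is
$$J(\pi;\eta,r)=(1-\gamma)\sum_sp_b(s)V^\pi(s)=\sum_{s,a}\rho^\pi(s)\pi(a|s)r(s,a),\tag{1}$$
where $V^\pi$ is the value function, $P_\pi$ is the state transition matrix under $\pi$, and the probability vector $\rho^\pi$ solves
$$\rho^\pi=(1-\gamma)p_b+\gamma P_\pi^\top\rho^\pi.\tag{2}$$
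Up to the factor $1-\gamma$, this is the criterion of [1]. Indeed, the Critic there computes a $p_b$-weighted least-squares projection with a constant feature [20], which preserves the mean.

An *architecture* is a map $(\bar w,\tilde w)\mapsto\pi_{\bar w,\tilde w}$ from shared and task-specific parameters to policies. Set
$$G_{\bar w}(\eta,r)=\sup_{\tilde w}J(\pi_{\bar w,\tilde w};\eta,r),\qquad F(\bar w)=\frac1N\sum_{i=1}^NG_{\bar w}(\eta^i,r^i).\tag{3}$$
Maximizing $F$ is the hard-sharing problem of [1] with equal weights. The *loss* of an output $\hat w$ is $\sup F-F(\hat w)$. It charges nothing for errors in the task-specific parameters.

We consider the minimax expected loss under two constraints:

- $\mathcal R_{\rm eq}(N,T)$: each agent makes $T$ transitions.
- $\mathcal R_{\rm free}(N,T)$: the agents make $NT$ transitions in total, allocated in any way, possibly adaptively.

Clearly $\mathcal R_{\rm free}\le\mathcal R_{\rm eq}$. The upper bounds require one more assumption.

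(A3) The architecture is definable in an o-minimal expansion of the real field [21].

By Wilkie's theorem [22], (A3) holds for any finite composition of arithmetic operations, comparisons, exponentials and logarithms. This includes the Gibbs policies of [1] and networks with ReLU, sigmoid and softmax units.

### C. Classes of Architectures

The *menu* $\Pi(\bar w)$ is the closure of the set of policies $\pi_{\bar w,\tilde w}$ as $\tilde w$ varies. Let $\mathfrak M$ be the closure of the family of menus in the Hausdorff metric. It is compact. For a compact set $\Pi$ of policies and any real array $r$, put
$$G_\Pi(\eta,r)=\max_{\pi\in\Pi}J(\pi;\eta,r).$$
This function is jointly continuous, positively homogeneous in $r$, and bounded in absolute value by $\|r\|_\infty$.

An architecture is *personalized* if some menu contains two policies. It is *trivial* if one $\Pi\in\mathfrak M$ maximizes $G_\Pi(\eta,r)$ for all $(\eta,r)$. Trivial architectures have zero minimax loss without any data.

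*Remark 1:* An architecture is nontrivial if the policy at some state depends on $\bar w$ but not on $\tilde w$. To see this, use $\eta_0$ and two opposite rewards supported at that state. An example is the *intersection architecture*: the states are split into two nonempty sets, $\bar w$ lists the action probabilities on the first, and $\tilde w$ lists those on the second.

## III. Algorithm

### A. Local Statistics

Fix an agent. For each state $s$, record the following variables at the time $t$ of its $k$-th visit, for all $a$ and $s'$:
$$\mathbf 1\{a_t=a,\ s_{t+1}=s'\},\qquad R_{t+1}\mathbf 1\{a_t=a\}.$$
Here $R_{t+1}$ is the observed reward. Collect these variables in a vector $X_k\in[-1,1]^d$, where $d=S^2A+SA$. The trajectory can be generated from independent stacks of outcomes, one for each state. Hence the $X_k$ are i.i.d., with mean
$$x=\big(\pi_b(a|s)P(s'|s,a),\ \pi_b(a|s)r(s,a)\big).$$
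Let $\mathcal X$ be the compact set of possible means.

By (A1), every state is reached within a fixed time with probability bounded below, uniformly over environments and starting states. Chernoff's bound therefore gives an integer $C_0$ such that
$$\Pr\{C_0n\text{ transitions do not reveal }X_1,\dots,X_n\}\le Ce^{-cn}.\tag{4}$$

*Lemma 1:* Under (A1) and (A3), there are a constant $\Lambda$ and a definable family of convex 1-Lipschitz functions $g_{\bar w}:\mathbb R^d\to\mathbb R$ such that, for each task, $\Lambda g_{\bar w}(x)-G_{\bar w}(\eta,r)$ does not depend on $\bar w$.

*Proof:* We have $p_b=(I-P_{\pi_b}^\top+\mathbf 1\mathbf 1^\top)^{-1}\mathbf 1$. Thus $J$ is a rational function of $(\pi,x)$ whose denominator does not vanish for $x\in\mathcal X$. By compactness, the same is true on a neighborhood $\mathcal X_0$ of $\mathcal X$ that is a finite union of closed boxes. For some $C_1$, all policies $\pi$ and all $y,z\in\mathcal X_0$,
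$$|J(\pi,y)-J(\pi,z)-\langle\nabla_xJ(\pi,z),y-z\rangle|\le C_1|y-z|^2.\tag{5}$$
Put $J_1(\pi,x)=J(\pi,x)+C_1|x|^2$, let $\Lambda$ bound $|\nabla_xJ_1|$ on $\mathcal X_0$, and define
$$\Lambda g_{\bar w}(y)=\sup_{\pi\in\Pi(\bar w),\ z\in\mathcal X_0}\big\{J_1(\pi,z)+\langle\nabla_xJ_1(\pi,z),y-z\rangle\big\}.$$
This family is definable, and each $g_{\bar w}$ is convex and 1-Lipschitz. For $y\in\mathcal X_0$, (5) shows that $z=y$ is optimal. Hence $\Lambda g_{\bar w}(x)=G_{\bar w}(\eta,r)+C_1|x|^2$. ∎

It suffices to estimate $\bar g(\bar w)=N^{-1}\sum_ig_{\bar w}(x^i)$ uniformly in $\bar w$. Below, $g$ stands for $g_{\bar w}$.

### B. Critic: Equal Horizons

Set
$$n=\Big\lfloor\frac T{2C_0}\Big\rfloor,\qquad K=\max\{1,\lfloor c_1\min\{n,\log(eN)\}\rfloor\},\qquad h=B\sqrt{K/n},$$
where $B$ is a large constant and $c_1$ a small one. Each agent computes the mean $y$ of $X_1,\dots,X_n$ and approximates $g$ on the box $Q=y+[-h,h]^d$.

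To do so, it substitutes $y_j+h\cos\phi_j$ for the $j$-th coordinate and applies the de la Vallée Poussin operator in each angle. This linear operator has norm at most 3, reproduces trigonometric polynomials of degree $K$, and returns polynomials of degree less than $2K$. Jackson's theorem gives an approximation error of order $1/K$ for Lipschitz periodic functions [23]. The resulting algebraic polynomial $\psi$ therefore satisfies
$$\psi(y+v)=g(y)+\sum_{k\in\{0,\dots,2K-1\}^d}c_kv^k,\qquad \sup_Q|\psi-g|\le Ch/K.\tag{6}$$

For a multi-index $k$, let $|k|=\sum_jk_j$, and let $j_1,\dots,j_{|k|}$ list each coordinate $j$ exactly $k_j$ times. Let $U_k$ be the average of $\prod_l(X_{t_l}-y)_{j_l}$ over all tuples of distinct indices in $\{n+1,\dots,2n\}$. Then $E\{U_k\mid y\}=(x-y)^k$. The local and global estimates are
$$\hat g=g(y)+\sum_kc_kU_k,\qquad \hat F(\bar w)=\frac1N\sum_i\hat g^i_{\bar w}.\tag{7}$$
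An agent that has not obtained $2n$ samples reports $g(0)$.

### C. Critic: Free Allocation

Let $L=\lfloor\log_2N\rfloor$ and $H=L+2$. For $l=0,\dots,L$, set
$$n_l=2^l\Big\lfloor\frac{T}{4C_0(L+1)}\Big\rfloor,\qquad N_l=\lceil N2^{-l}\rceil,\qquad \delta_l=2\sqrt{\frac{d\log H}{n_l}}.$$

Let $g^*$ be the convex conjugate of $g$. Its domain lies in the unit ball. Define
$$\Gamma(p,y)=g(y)+g^*(p)-\langle p,y\rangle\ge0,$$
and select a slope in two steps:
$$p(y,\lambda)=\arg\min_p\Big\{\Gamma(p,y)+\frac\lambda2|p|^2\Big\},$$
$$q(y,\delta)=\arg\min_q\big\{\Gamma(q,y)+2\delta|q-p(y,H\delta)|\big\}.\tag{8}$$
Ties are broken by least norm. With $q=q(y,\delta)$, the function
$$\Psi(y,\delta;z)=\langle q,z\rangle-g^*(q)$$
is an affine minorant of $g$ in the variable $z$.

Level 0 calls every agent once. Level $l\ge1$ makes $N_l$ calls to independently and uniformly chosen agents. Each call uses $2n_l$ fresh samples. Let $y$ and $z$ be the means of the two halves. For $l\ge1$, let $y'$ be the mean of the first $n_{l-1}$ samples. The call returns
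$$\Delta_0=\Psi(y,\delta_0;z),\qquad \Delta_l=\Psi(y,\delta_l;z)-\Psi(y',\delta_{l-1};z).\tag{9}$$
The estimate $\hat F(\bar w)$ is the sum, over the levels, of the average returned value.

Each agent runs for $C_0$ transitions per requested sample. The total is at most $C_0\sum_l2n_lN_l\le NT$. If any agent lacks samples, the output is arbitrary.

### D. Actor

Both Critics are determined by finite local summaries. Relaying them over a strongly connected graph lets all agents compute the same output.

**Algorithm 1**

1. Run each local MDP for its allotted number of transitions.
2. Compute $(y,(U_k)_k)$ for (7), or the sample means for (9).
3. Relay these summaries through the network.
4. Output $\hat w$ with $\hat F(\hat w)\ge\sup\hat F-1/(NT)$.

By Lemma 1, the loss is at most
$$2\Lambda\sup_{\bar w}|\hat F(\bar w)-\bar g(\bar w)|+\frac{\Lambda}{NT}.\tag{10}$$

## IV. Convergence Analysis: Critic

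### A. Uniform Deviations

We use the following form of a standard maximal inequality.

*Lemma 2:* Let $\varphi$ be a definable function, and let $\zeta_k$ be finitely many independent random vectors. Suppose $\xi_k(\bar w)=\varphi(\bar w,\zeta_k)$ satisfies $\sup_{\bar w}|\xi_k|\le Y_k$. Put
$$Z=E\sup_{\bar w}\Big|\sum_k(\xi_k-E\xi_k)\Big|.$$
Then, with constants depending only on $\varphi$:

a) $Z\le C(\sum_kEY_k^2)^{1/2}$.

b) If $Y_k\le b$, $\sup_{\bar w}\sum_kE\xi_k^2\le V$ and $\sum_kEY_k^2\le HV$, where $H\ge2$, then $Z\le C(\sqrt{V\log H}+b\log H)$.

*Proof:* Definable families have finite VC dimension [21, Ch. 5]. For fixed data, the vectors $(\xi_k(\bar w))_k$ therefore have an $\epsilon|Y|$-net of size at most $(C/\epsilon)^C$ [24, Thm. 2.6.7].

Let $\hat V=\sup_{\bar w}\sum_k\xi_k^2$, and let $Z'=E\sup_{\bar w}|\sum_k\epsilon_k\xi_k|$ with independent fair signs $\epsilon_k$. Symmetrization and Dudley's bound give
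$$Z\le2Z'\le CE\int_0^{\sqrt{\hat V}}\sqrt{\log(C|Y|/u)}\,du.$$
Since $\hat V\le|Y|^2$, part a) follows.

For b), symmetrization and the contraction inequality [25, Thm. 4.12] give $E\hat V\le V+8bZ'$. Splitting the integral at $|Y|/H$ yields $Z'\le C\sqrt{(V+bZ')\log H}$. Solving for $Z'$ proves b). ∎

### B. Equal Horizons

Write $D=\sqrt{T\min\{T,\log(eN)\}}$.

*Theorem 1:* Let (A1) and (A3) hold. Then $\mathcal R_{\rm eq}(N,T)\le C/D$. If the architecture is not personalized, then also $\mathcal R_{\rm eq}(N,T)\le C((NT)^{-1/2}+T^{-1})$.

*Proof:* The loss is at most 2, so we may assume that $T$ is large. Taking $c_1$ small ensures $2Kd\le n$. We first analyze (7) on infinite trajectories, where all samples exist.

*Moments.* Expand the product defining $U_k$ using $X-y=(X-x)+(x-y)$. Each of the $2^{|k|}$ terms is a monomial in $x-y$ times an independent, completely degenerate U-statistic. By orthogonality, such a statistic of order $j$ has second moment at most $\binom nj^{-1}\le(j/n)^j$. Hoeffding's inequality gives $E|x-y|^{2j}\le(Cj/n)^j$. For $B$ large, it follows that
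$$(EU_k^2)^{1/2}\le\big(C\sqrt{|k|/n}\big)^{|k|}\le h^{|k|}.$$

*Envelope.* On $Q$ we have $|\psi-g(y)|\le3^d\sqrt d\,h$. A polynomial of degree $j$ bounded by 1 on $[-1,1]$ is bounded by $3^j$ on the complex unit disc [23]. Applying this in each coordinate and using Cauchy's estimate gives $|c_k|h^{|k|}\le C9^{Kd}h$. Thus, simultaneously for all 1-Lipschitz $g$,
$$|\hat g-g(x)|\le Y:=|y-x|+C9^{Kd}h\sum_kh^{-|k|}|U_k|.$$
Moreover, $(EY^2)^{1/2}\le C_2^Kh$, where $C_2$ depends only on $d$.

*Bias.* We have $E\{\hat g\mid y\}=\psi(x)$ and $\Pr\{x\notin Q\}\le2de^{-B^2K/2}$. By (6) and the Cauchy–Schwarz inequality, for $B$ large,
$$|E\hat g-g(x)|\le Ch/K+\sqrt{2d}\,C_2^Khe^{-B^2K/4}\le Ch/K.$$

*Fluctuation.* For fixed data, $g\mapsto\hat g-g(x)$ is integration against a compactly supported signed measure of total mass zero. By Kantorovich–Rubinstein duality, it is an average of expressions
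$$Y'\,\frac{g(z)-g(z')}{|z-z'|},\qquad 0\le Y'\le Y,$$
under a law of $(z,z')$ that does not depend on $g$. Draw $(z,z')$ from this law, independently for each agent. Jensen's inequality and Lemma 2a) give
$$E\sup_{\bar w}|\hat F-E\hat F|\le CC_2^Kh/\sqrt N.$$
This is at most $Ch/K$ when $c_1$ is small.

*Missing samples.* By (4), the default reports add at most $Ce^{-cn}(1+C_2^Kh)$ to the expected uniform error. For $c_1$ small, this is $O(1/T)$. Since $h/K\le C/D$ and $D\le T$, the first claim follows from (10).

For the second claim, use $g(y)$ in place of $\hat g$. When menus are singletons, $g(y)-g(x)$ differs from a linear function of $y-x$ by at most $C|y-x|^2$. This follows from (5) on $\mathcal X_0$ and from the Lipschitz bound outside it. The bias is therefore $O(1/T)$. Lemma 2a), with local envelope $|y-x|$, bounds the fluctuation by $C(NT)^{-1/2}$. ∎

### C. Free Allocation

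At a kink of $g$, a subgradient evaluated at a noisy point can change at every level. The next lemma shows that the slopes (8) change substantially at only a few levels.

*Lemma 3:* Fix $x$, and write $p_\lambda=p(x,\lambda)$ and $q=q(y,\delta)$. Then:

a) $|p_{\lambda'}-p_\lambda|^2\le|p_{\lambda'}|^2-|p_\lambda|^2$ for $\lambda'<\lambda$.

b) $\Gamma(q,x)\le5\delta+2|y-x|$.

c) If $|y-x|\le\delta$, then
$$\Gamma(q,x)/\delta+|q-p_{H\delta}|\le3|p_{\delta/H}-p_{H\delta}|+5/H.$$

*Proof:* Adding the optimality inequalities for $p_\lambda$ and $p_{\lambda'}$ gives $|p_\lambda|\le|p_{\lambda'}|$. It follows that $\Gamma(p_{\lambda'},x)\le\Gamma(p_\lambda,x)$. Strong convexity gives
$$\Gamma(p_\lambda,x)+\tfrac\lambda2|p_\lambda|^2+\tfrac\lambda2|p_{\lambda'}-p_\lambda|^2\le\Gamma(p_{\lambda'},x)+\tfrac\lambda2|p_{\lambda'}|^2,$$
which proves a).

Comparison with a subgradient at $x$ shows that $\Gamma(p_\lambda,x)\le\lambda/2$. Put $\hat p=p(y,H\delta)$ and $p'=p_{\delta/H}$. Comparing $q$ with $p'$ in (8) gives
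$$\Gamma(q,x)+2\delta|q-\hat p|\le\frac\delta{2H}+2\delta|p'-\hat p|+|y-x|\,|q-p'|.$$
All slopes lie in the unit ball, so b) follows. If $|y-x|\le\delta$, the triangle inequality yields
$$\Gamma(q,x)+\delta|q-\hat p|\le\frac\delta{2H}+3\delta|p'-\hat p|.$$
By strong convexity, $p(\cdot,\lambda)$ is $1/\lambda$-Lipschitz. Hence $|\hat p-p_{H\delta}|\le1/H$, which proves c). ∎

*Theorem 2:* Let (A1) and (A3) hold, and let $T\ge C\log^2(eN)$ with $C$ large enough. Then
$$\mathcal R_{\rm free}(N,T)\le C\sqrt{\frac{H\log^3H}{NT}},\qquad H=\lfloor\log_2N\rfloor+2.$$

*Proof:* By (4), some agent lacks samples with probability at most $CNe^{-cn_0}\le C(NT)^{-1/2}$. We may therefore work with infinite trajectories, on which the calls are independent. Put $\sigma^2=\delta_0^2/N$. Then
$$\sigma^2\le\frac{CH\log H}{NT},\qquad \frac{\delta_l^2}{N_l}\le\sigma^2,\qquad \delta_L^2\le2\sigma^2.$$

For a call to an agent with mean $x$,
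$$\Psi(y,\delta;z)=g(x)-\Gamma(q,x)+\langle q,z-x\rangle.\tag{11}$$
The last term has mean zero, and the expectations of the levels telescope. Lemma 3b) gives
$$\sup_{\bar w}|E\hat F-\bar g|\le C\delta_L\le C\sigma.$$
Lemmas 3b) and 2a), applied to $\Delta_0-g(x)$, bound the uniform fluctuation of level 0 by $C\sigma$.

For $l\ge1$, we have, uniformly in $\bar w$,
$$|\Delta_l|\le C(\delta_l+|y-x|+|y'-x|+|z-x|).\tag{12}$$
Say that a call is *good* if $|y-x|\le\delta_l$, $|z-x|\le\delta_l$ and $|y'-x|\le\delta_{l-1}$. By Hoeffding's inequality, it is bad with probability at most $CH^{-2}$. Split each term $\Delta_l/N_l$ into its good and bad parts.

By (12) and the Cauchy–Schwarz inequality, the squared envelopes of the bad parts have total expectation at most $CL\sigma^2/H$. Lemma 2a) bounds their fluctuation by $C\sigma$.

For a good call, (11) and Lemma 3a), c) give
$$|\Delta_l|\le C\delta_l(\omega_l+1/H),\qquad \omega_l^2=|p_{\delta_l/H}|^2-|p_{H\delta_{l-1}}|^2.$$
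The function $\lambda\mapsto|p_\lambda|^2$ is nonincreasing, with values in $[0,1]$. Each $\lambda$ belongs to at most $C\log H$ of the intervals $[\delta_l/H,H\delta_{l-1}]$. Thus $\sum_l\omega_l^2\le C\log H$ for every $x$ and $\bar w$.

Agents are chosen uniformly at every level, so this bound may be averaged over them. The good parts then satisfy Lemma 2b) with $V=C\sigma^2\log H$ and $b=C\sigma$. Their fluctuation is at most $C\sigma\log H$.

In these applications of Lemma 2, the weights, indicators, radii, $H$ and $x$ are included in $\zeta_k$. The definable function $\varphi$ is therefore independent of $N$ and $T$. The result follows from (10). ∎

## V. Coupling of Shared and Task-Specific Parameters

This section and the next do not use (A3).

### A. Rigidity of Menus

The two groups of parameters would be decoupled if a change of menu changed $G_\Pi$ by a linear function of the reward. The following lemma rules this out.

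*Lemma 4:* Let (A1) and (A2) hold. Let $\Pi,\Pi'$ be compact sets of policies, where $\Pi$ is not a singleton. Suppose that for each $\eta\in\mathcal E$ there is an array $u_\eta$ such that
$$G_{\Pi'}(\eta,r)-G_\Pi(\eta,r)=\langle u_\eta,r\rangle\quad\text{for all }r.\tag{13}$$
Then $u_\eta=0$ for every $\eta$.

*Proof:* At $\eta_0$ we have $J=\langle\pi,r\rangle/S$. Support functions determine compact convex sets, so (13) gives $\operatorname{conv}\Pi'=\operatorname{conv}\Pi+u$, where $u=Su_{\eta_0}$.

*Step 1: $u=0$.* Suppose otherwise. Choose a vector $z$ on the states with nonzero entries and zero sum. Write $zr$ for the array $z(s)r(s,a)$. Almost every $r$ has the following properties:

- $\langle r,\cdot\rangle$ has a unique maximizer $\pi^+$ and a unique minimizer $\pi^-$ on $\operatorname{conv}\Pi$;
- $v=\pi^+-\pi^-$ is nonzero;
- $\langle zr,u\rangle\ne0$.

Fix such an $r$. The points $\pi^\pm$ are extreme, so they belong to $\Pi$. The corresponding points of $\Pi'$ are $\pi^\pm+u$.

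Take any array $\ell$ with $\sum_a\pi_b^\circ(a|s)\ell(s,a)=0$ for each $s$, and set
$$P_\epsilon(s'|s,a)=1/S+\epsilon z(s')\ell(s,a).$$
By (A2), $\eta_\epsilon=(\pi_b^\circ,P_\epsilon)$ belongs to $\mathcal E$ for small $\epsilon$. Its stationary distribution is uniform. Equations (1) and (2) give, uniformly in $\pi$,
$$SJ(\pi;\eta_\epsilon,r)=\langle r,\pi\rangle+\gamma\epsilon\,\Xi(\pi)+O(\epsilon^2),\qquad \Xi(\pi)=\langle\ell,\pi\rangle\langle zr,\pi\rangle.$$
The optimizers at $\epsilon=0$ are unique, so the perturbed optimizers converge to them. Hence
$$S[G_\Pi(\eta_\epsilon,r)+G_\Pi(\eta_\epsilon,-r)]=\langle r,v\rangle+\gamma\epsilon[\Xi(\pi^+)-\Xi(\pi^-)]+o(\epsilon).$$
The same expansion holds for $\Pi'$ with $\pi^\pm+u$. By (13), the two left sides are equal. Comparing the terms of order $\epsilon$ gives
$$\langle\ell,w\rangle=0,\qquad w=\langle zr,v\rangle u+\langle zr,u\rangle v.$$

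The rows of $w$ sum to zero. An admissible $\ell$ is obtained by subtracting a suitable constant from each row of $w$, and for this choice $\langle\ell,w\rangle=|w|^2$. Thus $w=0$. Pairing with $zr$ gives $2\langle zr,u\rangle\langle zr,v\rangle=0$, so $\langle zr,v\rangle=0$. Then $w=0$ forces $v=0$, a contradiction.

*Step 2: $u_\eta=0$ for every $\eta$.* By Step 1, for each state $s$ the function
$$h_s(f)=\max_{\pi\in\Pi}\sum_a\pi(a|s)f(a)$$
is unchanged when $\Pi$ is replaced by $\Pi'$. Take the reward equal to $f(a)-h_s(f)$ at $s$ and to zero elsewhere. By (1), its optimal value is zero for both sets. With $\bar u(s)=\sum_au_\eta(s,a)$, (13) becomes
$$\sum_au_\eta(s,a)f(a)=\bar u(s)h_s(f)\quad\text{for all }f.$$

If $\bar u(s)=0$, row $s$ of $u_\eta$ vanishes. Otherwise $h_s$ is linear, so all policies in $\Pi$ agree at $s$. In both cases, $u_\eta(s,a)=\bar u(s)\pi(a|s)$ for any fixed $\pi\in\Pi$.

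Finally, for an arbitrary vector $\phi$ on the states, take
$$r(s,a)=\phi(s)-\gamma\sum_{s'}P(s'|s,a)\phi(s').$$
Every policy has value function $\phi$ for this reward. Therefore
$$0=\langle u_\eta,r\rangle=\bar u^\top(I-\gamma P_\pi)\phi.$$
Since $I-\gamma P_\pi$ is invertible, $\bar u=0$ and hence $u_\eta=0$. ∎

### B. Conflicting Populations

A *population* $m$ is a finite list of pairs $(\eta_j,r_j)$. Put $F_m(\Pi)=\sum_jG_\Pi(\eta_j,r_j)$, and let $\operatorname{Opt}(m)\subset\mathfrak M$ be its nonempty compact set of maximizers. We write $m+m'$ for concatenation and $\lambda m$ for the multiplication of all rewards by $\lambda\ge0$. A population is *balanced* if $\sum_{j:\eta_j=\eta}r_j=0$ for every $\eta$.

*Theorem 3:* Let (A1) and (A2) hold, and let the architecture be personalized and nontrivial. Then there are a population $m$ and a balanced population $m'$ with
$$\operatorname{Opt}(m)\cap\operatorname{Opt}(m+m')=\emptyset.$$

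*Proof:* Suppose no such pair exists. Fix $m$ and a balanced $m'$. For each $\lambda>0$, choose a menu optimal for both $m$ and $m+\lambda m'$. A limit point as $\lambda\to\infty$ is optimal for both $m$ and $m'$. Consequently,
$$\operatorname{Opt}(m+m')=\operatorname{Opt}(m)\cap\operatorname{Opt}(m').$$
By induction and compactness, every $\operatorname{Opt}(m)$ meets the set
$$\mathfrak Z=\bigcap_{m'\text{ balanced}}\operatorname{Opt}(m').$$

Let $\Pi,\Pi'\in\mathfrak Z$. The difference $G_{\Pi'}-G_\Pi$ sums to zero over every balanced population. Populations with two and three entries show that it is odd and additive in $r$ for each $\eta$. Being continuous, it is linear.

Some menu contains two policies. Choose $r$ that separates them. The balanced population $\{(\eta_0,r),(\eta_0,-r)\}$ then has a positive optimal value, while every singleton has value zero. So $\mathfrak Z$ contains no singleton.

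By Lemma 4, all members of $\mathfrak Z$ have the same function $G_\Pi$. Each of them is therefore optimal for every population. The architecture is trivial, a contradiction. ∎

*Remark 2:* The dynamics are essential here. If $\gamma=0$, or if actions never affect transitions, then $G_{\bar w}$ for the intersection architecture is a linear function of $r$ plus a term independent of $\bar w$. The conclusion of Theorem 3 then fails. In contrast, the neighborhood in (A2) may be arbitrarily small.

## VI. Lower Bounds

In this section, rewards are independent signs with means $r(s,a)$. The learner is told all environments, sees all data and may choose actions adaptively.

Consider two populations $m^\iota=(\eta_j,r_j^\iota)_{j\le M}$, $\iota=0,1$, with $\|r_j^\iota\|_\infty\le1$ and disjoint optimal sets. Put $\operatorname{Reg}_\iota=\max F_{m^\iota}-F_{m^\iota}$. By compactness,
$$\kappa=\min_{\mathfrak M}(\operatorname{Reg}_0+\operatorname{Reg}_1)>0.$$
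For two laws of the observations at total variation distance $\mathrm{TV}$, every output menu $\hat\Pi$ satisfies Le Cam's inequality
$$E_0\operatorname{Reg}_0(\hat\Pi)+E_1\operatorname{Reg}_1(\hat\Pi)\ge\kappa(1-\mathrm{TV}).\tag{14}$$

### A. Equal Horizons

The populations of Theorem 3 have the same first moments. The next lemma matches their higher moments at a small cost in the criterion.

*Lemma 5:* Let $K\ge1$ be an integer, $h>0$, $0<\theta\le1/2$ and $\lambda=\theta h/K$. There is a signed measure $\nu$ on $[-h,h]$ with total variation at most 1 and $\int|u|\,d|\nu|\le2\theta\lambda$, such that
$$\psi(\lambda)-\psi(0)-\lambda\psi'(0)=\int(\psi(u)-\psi(0))\,\nu(du)$$
for every polynomial $\psi$ of degree at most $K$.

*Proof:* The interpolation formula of M. Riesz [23] states that every trigonometric polynomial $f$ of degree at most $K$ satisfies
$$f'(\phi)=\sum_{j=1}^{2K}b_jf\Big(\phi+\frac{(2j-1)\pi}{2K}\Big),$$
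where the coefficients depend only on $K$ and $\sum_j|b_j|=K$.

Put $\psi_1(u)=(\psi(u)-\psi(0))/u$ and $f(\phi)=\psi_1(h\sin\phi)$. Integrate the formula from $0$ to $\arcsin(\theta/K)$, which is at most $\pi\theta/(2K)$. We obtain
$$\psi_1(\lambda)-\psi_1(0)=\int\psi_1\,d\nu_1,$$
where $\nu_1$ has total variation at most $\pi\theta/2$.

All the angles involved are at distance at least $\pi/(4K)$ from $\pi\mathbb Z$. Hence $|u|\ge h/(2K)$ on the support of $\nu_1$. The measure $\nu(du)=(\lambda/u)\nu_1(du)$ satisfies the required identity. Its total variation is at most $\pi\theta^2\le1$, and its first absolute moment is at most $\pi\theta\lambda/2$. ∎

*Theorem 4:* Let (A1) and (A2) hold. For every personalized nontrivial architecture, $\mathcal R_{\rm eq}(N,T)\ge c/D$ for all $N\ge N_0$ and $T\ge1$.

*Proof:* Take $m^0=m+0m'$ and $m^1=m+m'$ from Theorem 3, rescaled so that all rewards lie in $[-1,1]$. Their optimal sets are disjoint, and
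$$\sum_{j:\eta_j=\eta}(r_j^1-r_j^0)=0\quad\text{for every }\eta.\tag{15}$$

Give the learner $T$ reward samples for every state-action pair of every agent. These $T'=SAT$ signs per agent suffice to simulate any trajectory of length $T$. Put
$$K=\min\{T',\lceil\log(4N)\rceil\},\qquad h^2=e^{-3}K/T'.$$
Take $\lambda$ and $\nu=\nu^+-\nu^-$ from Lemma 5, with $\theta$ to be fixed below.

Let $\alpha$ consist of mass $1/2$ at $\lambda$, the measure $\nu^-/2$, and the remaining mass at zero. Let $\beta$ consist of $\nu^+/2$ and the remaining mass at zero. These probability measures satisfy
$$\int\psi\,d\alpha-\int\psi\,d\beta=\tfrac12\lambda\psi'(0)\qquad(\deg\psi\le K).\tag{16}$$

Under hypothesis $\iota$, draw the tasks independently as follows. Choose $j\in\{1,\dots,M\}$ and $\iota'\in\{0,1\}$ uniformly. Draw $u$ from $\alpha$ if $\iota'=\iota$, and from $\beta$ otherwise. Assign the task $(\eta_j,ur_j^{\iota'})$.

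*The hypotheses are hard to distinguish.* The environment has the same law under both. By (16), for a polynomial $\psi$ in the reward array of total degree at most $K$,
$$E_1\{\psi(r);\eta\}-E_0\{\psi(r);\eta\}=\frac\lambda{4M}\sum_{j:\eta_j=\eta}\langle\nabla\psi(0),r_j^1-r_j^0\rangle.$$
Here the expectations are restricted to the event that the environment is $\eta$. The right side vanishes by (15).

Relative to fair signs, one agent's samples have density $\prod_{k\le T'}(1+\xi_kr_k)$, where $r_k$ is the mean of the sign $\xi_k$. Expand it in the orthonormal functions $\prod_{k\in I}\xi_k$. Given the environment, the coefficients of the two mixtures agree for $|I|\le K$. Otherwise they differ by at most $2h^{|I|}$. The squared total variation distance for one agent is thus at most
$$\sum_{K<k\le T'}\binom{T'}kh^{2k}\le\sum_{K<k\le T'}e^{-2k}\le(4N)^{-2}.$$
The sums are empty if $K=T'$. For all agents together, $\mathrm{TV}\le1/4$.

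*The hypotheses require different menus.* The mass $1/2$ at $\lambda$ produces each task $(\eta_j,\lambda r_j^\iota)$ with probability $1/(4M)$. Any other task contributes at most $|u|$ to $|G_\Pi|$, and these contributions have expectation at most $\theta\lambda$. Bounding the fluctuations of the $M$ task frequencies gives
$$E_\iota\sup_{\Pi}\Big|\frac1N\sum_iG_\Pi(\eta^i,r^i)-\frac\lambda{4M}F_{m^\iota}(\Pi)\Big|\le\lambda\Big(\theta+\sqrt{M/N}\Big).$$
By (14), the two Bayes losses sum to at least
$$\lambda\Big(\frac{3\kappa}{16M}-4\theta-4\sqrt{M/N}\Big).$$
Choose $\theta$ small and $N_0$ large. The result follows because $\lambda=\theta e^{-3/2}(KT')^{-1/2}\ge c/D$. ∎

### B. Free Allocation

*Theorem 5:* Let (A1) and (A2) hold, $N\ge N_0$ and $T\ge1$.

a) Every nontrivial architecture satisfies $\mathcal R_{\rm free}(N,T)\ge c(NT)^{-1/2}$.

b) The intersection architecture satisfies $\mathcal R_{\rm free}(N,T)\ge c\sqrt{\log N/(NT)}$.

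*Proof:* a) By compactness, there is a minimal finite family of $M$ tasks with no common optimal menu. Let $m^0$ contain the first $M-1$ tasks and $m^1$ the last one. Pad both lists with zero rewards, so that they have the same environments. By minimality, $\operatorname{Opt}(m^0)$ is the intersection of the optimal sets of its tasks. It is therefore disjoint from $\operatorname{Opt}(m^1)$.

Assign $\lfloor N/M\rfloor$ agents to each entry, with rewards multiplied by $\lambda\le1/2$. Give zero mean rewards to the remaining agents. Each transition adds at most $C\lambda^2$ to the Kullback–Leibler (KL) divergence between the hypotheses. Take $\lambda=c(NT)^{-1/2}$, and apply Pinsker's inequality and (14).

b) Choose a shared state $\bar s$ and a task-specific state $\tilde s$. Give all agents the environment $\eta_\epsilon$ defined in the proof of Lemma 4, now with $z=\mathbf 1_{\tilde s}-\mathbf 1_{\bar s}$, a nonzero admissible $\ell$ supported at $\bar s$, and a fixed small $\epsilon>0$. By (2), the occupancy $\varpi(\bar w)=\rho^\pi(\tilde s)$ depends only on $\bar w$. It takes values on both sides of $1/S$.

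At $\tilde s$, let one action have mean reward $\vartheta_i$ and the others $-\vartheta_i$. Elsewhere, let the mean reward be a known constant $b$. Then
$$F(\bar w)=b+\varpi(\bar w)\Big(\frac1N\sum_i|\vartheta_i|-b\Big).\tag{17}$$
A transition of agent $i$ reveals at most one sign with mean $\vartheta_i$.

Put $L'=\lfloor\frac14\log_2N\rfloor$ and $\varepsilon=c_3\sqrt{L'/(NT)}$, and set $v_l=2^l\varepsilon$ for $1\le l\le L'$. For $c_3$ small, $v_l\le1/2$. Under hypothesis $\pm$, each agent independently draws $l$ uniformly. With probability $(1\pm2^{-l})/2$, its parameter is $v_l$ times a fair sign. Otherwise its parameter is zero.

Take $b=\sum_lv_l/(2L')$. The expression in parentheses in (17) has mean $\pm\varepsilon/2$ and standard deviation at most $\varepsilon N^{-1/4}$. The two Bayes losses therefore sum to at least
$$\frac\varepsilon2(\max\varpi-\min\varpi)(1-\mathrm{TV})-2\varepsilon N^{-1/4}.\tag{18}$$

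It remains to bound the divergence. The likelihood ratio of the observations is a product over agents, because the sampling rule cancels. Condition on the learner's randomness and on all randomness other than agent $i$'s parameter and signs. The number $\tau$ of signs read from agent $i$ is then a bounded stopping time for its own sequence.

Let $E_\circ$ denote expectation under fair signs, and let $W_t$ be their partial sums. The symmetric mixture of the biases $\pm v$ has likelihood ratio
$$\mathcal L_t^v=(1-v^2)^{t/2}\cosh(W_t\operatorname{artanh}v)$$
relative to fair signs. KL divergence is jointly convex and is bounded by the chi-square divergence. Agent $i$ thus contributes at most
$$\frac4{L'}\sum_l4^{-l}E_\circ\frac{(\mathcal L^{v_l}_\tau-1)^2}{\mathcal L_\tau^{v_l}+1}.\tag{19}$$

Fix $v\le1/2$, and let $\varsigma$ be the first time at which $v^2(W_t^2+t)\ge1$. Then $\varsigma\le2v^{-2}$. For $t\le\varsigma$,
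$$\mathcal L_t^v\le C,\qquad |\mathcal L_t^v-1|\le Cv^2(W_t^2+t).$$
On $\{\tau>\varsigma\}$, the ratio in (19) is at most $\mathcal L^v_\tau+1$. By optional stopping, its expectation on this event is at most $C\Pr_\circ\{\tau>\varsigma\}$. Writing $\tau'=\min\{\tau,\varsigma\}$, we obtain
$$E_\circ\frac{(\mathcal L_\tau^v-1)^2}{\mathcal L_\tau^v+1}\le Cv^4E_\circ(W_{\tau'}^2+\tau')^2\le CE_\circ\min\{v^4\tau^2,1\}.$$
The last step uses Burkholder's inequality $E_\circ W_{\tau'}^4\le CE_\circ(\tau')^2$.

Since $4^{-l}=\varepsilon^2/v_l^2$ and the $v_l$ form a geometric sequence, (19) is at most
$$\frac{C\varepsilon^2}{L'}E_\circ\sum_l\min\{v_l^2\tau^2,v_l^{-2}\}\le\frac{C\varepsilon^2}{L'}E_\circ\tau.$$
Under hypothesis $+$, the parameter is zero with probability at least $1/4$. Hence $E_\circ\tau\le4E_+\tau$. Removing the conditioning and summing over agents gives
$$\mathrm{KL}\le C\varepsilon^2NT/L'=Cc_3^2.$$
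For $c_3$ small, Pinsker's inequality and (18) prove b). ∎

## VII. Convergence Rate; Speedup

*Theorem 6:* Let (A1)–(A3) hold, and let the architecture be nontrivial. For all $N\ge N_0$ and $T\ge1$, the following statements hold.

a) If the architecture is not personalized, then
$$\frac c{\sqrt{NT}}\le\mathcal R_{\rm eq}(N,T)\le C\Big(\frac1{\sqrt{NT}}+\frac1T\Big).$$

b) If it is personalized, then
$$\frac c{\sqrt{T\min\{T,\log N\}}}\le\mathcal R_{\rm eq}(N,T)\le\frac C{\sqrt{T\min\{T,\log N\}}}.$$

c) In both cases, if $T\ge C\log^2N$, then
$$\frac c{\sqrt{NT}}\le\mathcal R_{\rm free}(N,T)\le C\sqrt{\frac{\log N\,(\log\log N)^3}{NT}}.$$
For the intersection architecture, the lower bound improves to $c\sqrt{\log N/(NT)}$.

*Proof:* Combine Theorems 1, 2, 4 and 5 with $\mathcal R_{\rm free}\le\mathcal R_{\rm eq}$. ∎

*Remark 3:* For every personalized nontrivial architecture, the number of transitions per agent needed for a small loss $\varepsilon$ under equal horizons is of order
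$$\frac1\varepsilon+\frac1{\varepsilon^2\log N}.$$
In particular, for fixed $T$ the worst-case loss does not vanish as $N\to\infty$. The lower bound applies to the algorithm of [1], for any features, step sizes and network. It is consistent with the covariance calculation in [1], which concerns a fixed task without task-specific parameters.

*Remark 4:* The results are statistical and worst-case. The constants may grow exponentially with the size of the MDP, and Algorithm 1 is not claimed to be computationally efficient. Part c) leaves a factor $(\log\log N)^3$ in the speedup for the intersection architecture. We do not show that its factor $\log N$ is necessary for every personalized architecture.

## VIII. Conclusion

We have determined how much a network can accelerate the learning of a shared policy parameter. The paper establishes:

- a rigidity property showing that shared and task-specific parameters cannot be decoupled in an MDP;
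- a classification of all nontrivial definable architectures under equal horizons, with linear speedup in the absence of personalization and speedup $\min\{T,\log N\}$ otherwise;
- an unequal allocation that restores the speedup $N/(\log N)^{1+o(1)}$ for every such architecture, with a nearly matching bound for a shared intersection.

Open problems include online Actor-Critic implementations of the unequal allocation, the sharp dependence on the size of the MDP, and the corresponding classification for restricted families of related tasks.
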